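# Known Covariances Do Not Make Heterogeneous Gaussian Clusters Easy to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based clustering of heterogeneous data must learn both the centroids and the cluster shapes. Likelihood adjusted semidefinite programming treats the centroids as the easy part: once the covariance matrices are supplied, the centroids are profiled out. Recent polynomial-time algorithms support this view when the covariance is common to all clusters. We show that it fails under arbitrarily mild heterogeneity.

We construct mixtures of $K\le p^{6/5}$ Gaussians in $\mathbb R^p$ whose weights and covariance matrices are all known. Each covariance differs from the identity in at most one diagonal entry, by a small amount $\eta$. One cluster lies at distance at least $\Delta$ from every other. When $\Delta^2\ge24\log p$, it can be recovered exactly from $p^3$ samples. Yet any statistical query algorithm that finds it has complexity $p^{\Omega(\log p/\log(\Delta^2\eta^{-1}\log p))}$. This is superpolynomial whenever $\Delta^2/\eta=p^{o(1)}$, and the exponent matches that of known algorithms over a wide range of parameters. A bound of $p^{\Omega(\sqrt{\log p})}$ persists with equal weights. For unrestricted algorithms, we show that density estimation in the same model is at least as hard as learning sparse parities with noise. Both results follow from one fact: unequal covariances let a Gaussian mixture simulate negative mixing weights.

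## 1. Introduction

Fitting a Gaussian mixture model (GMM) is a non-convex problem, and the EM algorithm can be trapped by an unfavorable configuration of centroids (Jin et al., 2016). Convex relaxation offers a way around such traps. For isotropic noise, the $K$-means semidefinite program (SDP) of Peng and Wei (2007) attains the sharp threshold for exact recovery (Chen and Yang, 2021).

Zhuang, Chen and Yang (2023) carried this approach to clusters of different shapes. Their *oracle* likelihood adjusted SDP (LA-SDP) takes the covariance matrices as input and eliminates the centroids from the likelihood. Their iterative method alternates this step with covariance updates. Their recovery guarantee covers $K=O(\log n)$ mutually separated clusters, where $n$ is the sample size. The design raises a more basic question.

> If an oracle supplies every covariance matrix, can a well-separated cluster always be found in polynomial time, however the remaining centroids are arranged?

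Existing results point toward a positive answer. With a common known covariance, separated mixtures can be clustered in time polynomial in both the dimension and $K$ (Liu and Li, 2022). Separation is not even needed for density estimation. Diakonikolas and Kane (2024) achieve polynomial time when the centroids lie in a ball of radius $O(\sqrt{\log K})$, and a recent preprint removes the radius restriction (Do and Dao, 2026). In the other direction, the standard superpolynomial lower bounds hide a subspace in an *unknown* covariance matrix (Diakonikolas et al., 2017, 2023; Bruna et al., 2021; Gupte et al., 2022). The oracle reveals that subspace, so these bounds do not apply.

**Our contributions.** We answer the question negatively for statistical query (SQ) algorithms. To our knowledge, this is the first superpolynomial computational lower bound for finding an isolated cluster in a correctly specified GMM whose only unknowns are the centroids.

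First, we hide a cluster that is far from all the others and that $p^3$ samples determine exactly (Theorem 1). The heterogeneity may tend to zero, and the separation may exceed every power of $\log p$. For separation $\Delta$ between a polylogarithm and a small power of $p$, the exponent $\log p/\log\Delta$ in our bound matches that of list-decoding algorithms up to a constant (Corollary 2). In this range, a correctly specified background of known shapes is as costly as adversarial outliers.

Second, we give evidence that covers all algorithms, including SDPs. Density estimation with known weights and covariances is at least as hard as learning sparse parities with noise (Theorem 4). Under the usual conjecture for that problem, polynomial-time density estimation does not extend from a common known covariance to unequal known covariances.

In our hard instances the background components overlap one another. The results therefore do not conflict with the guarantee of Zhuang, Chen and Yang.

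Section 2 sets up the oracle problem. Section 3 states the results and the mechanism behind them, and Section 4 discusses their scope. The Appendix contains further related work and all proofs.

## 2. Model-based clustering: an oracle formulation

A *template* is a list $(w_k,\Sigma_k)_{k=1}^K$ of positive weights summing to one and positive definite $p\times p$ matrices. We observe independent samples from
$$
P_\mu=\sum_{k=1}^K w_k\,N(\mu_k,\Sigma_k).
$$
The algorithm knows the template, and only $\mu=(\mu_1,\dots,\mu_K)$ is unknown. We identify distributions with their densities and write $\gamma=N(0,\mathrm{Id}_p)$.

An *$\eta$-template* is a template with $K\le p^{6/5}$ and
$$
\Sigma_k\in\{\mathrm{Id}_p\}\cup\{\mathrm{Id}_p-\eta\,e_je_j^\top:\ j\in[p]\}\qquad\text{for all }k.
$$
The heterogeneity parameter $M=\max_{k\ne l}\|\Sigma_l^{1/2}\Sigma_k^{-1}\Sigma_l^{1/2}\|_{\rm op}$ of Zhuang, Chen and Yang is then at most $1/(1-\eta)$.

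Cluster 1 is *$\Delta$-isolated* if, for every $l\neq1$,
$$
\min\big\{\|\Sigma_1^{-1/2}(\mu_1-\mu_l)\|,\ \|\Sigma_l^{-1/2}(\mu_1-\mu_l)\|\big\}\ge\Delta .
$$
We use a weak notion of success, which strengthens the lower bound. A list *finds* cluster 1 if it contains either of the following:

- a point $x$ with $\|\Sigma_1^{-1/2}(x-\mu_1)\|\le\Delta/4$;
- a measurable set $E$ with $N(\mu_1,\Sigma_1)(E)\ge1/2$ and $P_\mu(E)\le1/8$.

An *SQ algorithm with budget $B$* adaptively chooses at most $B$ functions $f:\mathbb R^p\to[-1,1]$. For each one it receives an adversarially chosen number within $1/B$ of $\int f\,dP_\mu$. It then outputs a list of length at most $B$. It may use randomness and unlimited computation. This model (Kearns, 1998; Feldman et al., 2017) describes methods that access the data through averages, such as EM, gradient descent and the method of moments.

Throughout, $c=10^{-4}$ and $\eta_0=e^{-74}$, and $p$ exceeds a sufficiently large universal constant. None of these constants is optimized.

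## 3. Computational limits for clustering heterogeneous data

### 3.1 Hiding an isolated cluster under known covariance matrices

**Theorem 1 (An isolated cluster can be hidden).** Let $\Delta\ge4$ and $0<\eta\le\eta_0$, and put $\kappa=\Delta^2\eta^{-1}\log p$. Let $s$ be an integer with
$$
1\le s\le \frac{c\log p}{\log\kappa}.\tag{1}
$$
There are an $\eta$-template with $w_1=1/K$ and a finite family $\mathcal M$ of centroid configurations with the following properties.

1. Cluster 1 is $\Delta$-isolated for every $\mu\in\mathcal M$.
2. Suppose $n\ge p^3$ and $\Delta^2\ge8\log n$. For every $\mu\in\mathcal M$, exhaustive search on $n$ samples identifies $\mu_1$ and the exact set of samples in cluster 1, with probability at least $1-2n^{-1/8}$.
3. Let $\mu$ be uniform on $\mathcal M$. There is a valid rule for answering queries under which every SQ algorithm with budget $p^{s/8}$ finds cluster 1 with probability at most $p^{-s/4}$.

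If also $s\le c\log(1/\eta)$, then all the weights can be taken equal to $1/K$.

For example, take $\Delta^2=24\log p$ and $\eta=1/\log p$. Then $p^3$ samples suffice for exact recovery of the cluster, but an SQ algorithm needs budget $p^{\Omega(\log p/\log\log p)}$. With $\eta=e^{-\sqrt{\log p}}$ and any $4\le\Delta\le e^{\sqrt{\log p}}$, we obtain an equal-weight mixture that needs budget $p^{\Omega(\sqrt{\log p})}$. Thus complexity polynomial in $p$ and $1/\min_kw_k$ is ruled out as well.

An algorithm may instead whiten the data by $\Sigma_1$ and treat all other clusters as arbitrary outliers. Theorem 1 shows that SQ algorithms cannot improve on the order of the resulting exponent.

**Corollary 2 (Matching exponents).** There is a universal constant $C$ such that the following holds for $(\log p)^C\le\Delta\le p^{1/C}$. For every template with $K\le p^{6/5}$ and $w_1\ge1/K$, a list of length $O(K)$ that finds cluster 1 with high probability can be computed from samples in time $p^{O(\log p/\log\Delta)}$. For some such template with $M\le1+2/\Delta$, SQ algorithms need budget $p^{\Omega(\log p/\log\Delta)}$, even when cluster 1 is $\Delta$-isolated.

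The upper bound is a direct application of Diakonikolas et al. (2018). The lower bound is new.

**Remark 3.** The LA-SDP oracle supplies the covariances but not the cluster sizes. With only this information, the hidden cluster in Theorem 1 can have weight at least $\kappa^{-4s-5}$ (Appendix A.1.3). For fixed $s$ and polylogarithmic $\kappa$, it then holds a $1/\mathrm{polylog}(p)$ fraction of the data.

### 3.2 Density estimation under known covariance matrices: a reduction from noisy parity

In the *$s$-sparse noisy parity problem*, we observe independent vectors $z\in\{\pm1\}^p$ with mass function
$$
2^{-p}\Big(1+\tfrac12\prod_{j\in S}z_j\Big),\qquad |S|=s,
$$
and must recover $S$. Learning an $(s-1)$-sparse parity with noise rate $1/4$ takes this form once each label is appended to its example. For $s\le\log p$, the best known algorithms take time $p^{\Theta(s)}$ (Valiant, 2015), and this order of exponent is conjectured to be necessary.

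**Theorem 4 (Hardness of oracle density estimation).** Let $0<\eta\le\eta_0$, and let $s\ge2$ satisfy (1) with $\kappa=\eta^{-1}\log p$. There is an $\eta$-template with the following property.

Suppose an algorithm runs in time $L$ and outputs a function $\hat f\ge0$ that can be evaluated in time $L$. Suppose that for every $\mu$ with $\max_k\|\mu_k\|\le11\sqrt\eta\log p$, given samples from $P_\mu$, it achieves
$$
\|\hat f-P_\mu\|_1\le p^{-2}
$$
with probability at least $0.9$. Then $s$-sparse noisy parity can be solved with probability at least $0.9$ in time $p^{O(1)}L$.

If $s\le c\log(1/\eta)$, the template can be taken to have equal weights.

Here real arithmetic and Gaussian sampling have unit cost, and $\hat f$ need not be a mixture. Taking $\eta=(\log p)^{-3}$ puts all centroids in the unit ball. For a common known covariance, that case is solvable in polynomial time (Diakonikolas and Kane, 2024). For $\eta$-templates, the parity conjecture forces $L\ge p^{\Omega(\log p/\log\log p)}$.

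### 3.3 Connections between heterogeneous mixtures and signed mixtures

When every covariance is the identity, positivity of the weights prevents a cluster from hiding behind $\gamma$. Indeed,
$$
\mathbb E\|X\|^2-p=\sum_kw_k\|\mu_k\|^2,
$$
and no term can cancel another. Heterogeneity removes this obstruction, because a group of slightly narrower Gaussians can imitate a *difference* of unit-variance Gaussians.

Let $\varphi$ be the standard normal density on $\mathbb R$, and let $\varphi_b=\varphi(\cdot-b)$.

**Lemma 5 (A negative weight in one dimension).** Let $q\ge1$ be an integer, $0<\eta\le\eta_0$ and $b=\sqrt\eta/(40\sqrt q)$. There are positive weights $v_1,\dots,v_J$ summing to one, and nodes $x_i,x_i'\in[-400qb,400qb]$, such that
$$
\Big\|\sum_iv_iN(x_i,1-\eta)-(2\varphi-\varphi_b)\Big\|_1\le\eta^{q/4},
\qquad
\Big\|\sum_iv_iN(x_i',1-\eta)-\varphi\Big\|_1\le\eta^{q/4}.
$$
One may take either $J=q^2$, or $J=\lceil e^{54q}\rceil$ with all $v_i=1/J$.

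Applying the lemma in several coordinates at once would produce covariances that reveal which coordinates were used. We avoid this by narrowing one coordinate at a time.

Fix an integer $W\ge1$ and put $K=(p+1)WJ$. The template $\mathcal T_W$ consists of:

- $WJ$ *standard* components, listed first, each with covariance $\mathrm{Id}_p$ and weight $1/K$;
- for each $j\in[p]$, $W$ *packets of type $j$*, each consisting of $J$ components with covariance $\mathrm{Id}_p-\eta e_je_j^\top$ and weights $Jv_1/K,\dots,Jv_J/K$.

This template treats all coordinates alike. Its weights are all equal when $v_i=1/J$. For $T\subset[p]$, write $\gamma_T=N(b\mathbf 1_T,\mathrm{Id}_p)$.

**Proposition 6 (One template simulates signed mixtures).** Let $s\ge1$ and $m\ge0$ be integers with $m2^s\le W$. Let $A_1,\dots,A_m,T_1,\dots,T_m\subset[p]$ with all $|T_t|\le s$. There are centroids $\mu$ for $\mathcal T_W$ such that
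$$
\Big\|P_\mu-\gamma-\frac1K\sum_{t=1}^m(\gamma_{A_t}-\gamma_{T_t})\Big\|_1\le\eta^{q/4}.\tag{2}
$$
Moreover, $\mu_t=b\mathbf 1_{A_t}$ for $t\le m$. Every other centroid has at most $s$ nonzero coordinates and $\ell_1$ norm at most $(s+400q)b$.

Only the sets carrying a negative sign need to be small. For Theorem 1, we plant a cluster on a large secret set of coordinates and use the signed terms to cancel its effect on every $s$-coordinate marginal.

## 4. Discussion

Supplying the cluster shapes does not remove the computational difficulty of model-based clustering. Once the shapes differ, even slightly, the centroids alone can encode a hard problem. A polynomial-time guarantee for a method that profiles out the centroids should therefore be expected to need further assumptions, such as few clusters or separation of all pairs.

Three questions remain open. First, we do not know whether the oracle problem can be hard when *all* pairs of clusters are separated at the exact recovery threshold. Second, Theorem 1 concerns SQ algorithms, which do not formally include SDPs run on individual samples. Theorem 4 covers those methods, but it concerns density estimation at inverse polynomial accuracy. A reduction for the isolated cluster problem itself would close this gap. Third, for equal weights and polylogarithmic separation, we obtain the exponent $\sqrt{\log p}$, while the upper bound of Corollary 2 has exponent of order $\log p/\log\log p$.

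## A. Appendix

**Related works.** Two earlier lower bounds are closest to Theorem 1. Diakonikolas et al. (2018) hide a Gaussian cluster behind an unrestricted contaminating distribution. Diakonikolas et al. (2023) hide a fully separated mixture behind an unknown common covariance. For known identity covariances, Even et al. (2024) and Carpentier and Verzelen (2026) study computational gaps at limited sample sizes. Our bound instead permits every polynomial query accuracy.

Several of our tools are borrowed. Gaussian quadrature and moment matching appear in Diakonikolas et al. (2017) and Wu and Yang (2020). Topological constructions of equal-weight quadrature appear in Bondarenko et al. (2013) and Kane (2015). The second moment argument for queries goes back to Blum et al. (1994). Feldman et al. (2008) and Chen and Moitra (2019) embed hard Boolean functions in mixtures of discrete product distributions. A computational contrast between positive and signed weights is known for neural networks (Diakonikolas et al., 2020). The new step is Proposition 6, which realizes signed weights without disclosing the secret through the template.

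### A.1 Proofs of the theorems and propositions

#### A.1.1 Proof of Lemma 5

Put $R=10\sqrt q$, let $\beta\in\{0,1/(4R)\}$, and set $\lambda=2\varphi-\varphi_\beta$. We first construct a discrete probability measure on $[-R,R]$ with the same moments as $\lambda$ through degree $q$. We then smooth it.

Let $\mathsf L_j$ be the Legendre polynomials. They satisfy $|\mathsf L_j|\le1$ on $[-1,1]$, and $|\mathsf L_j(y)|\le(2|y|)^j$ for $|y|\ge1$. For $a\ge1$, any linear functional $\ell$ on polynomials of degree at most $q$ can be written as $\ell(Q)=\int_{-a}^aQh$, where
$$
h=\sum_{j=0}^q\frac{2j+1}{2a}\,\ell\big(\mathsf L_j(\cdot/a)\big)\,\mathsf L_j(\cdot/a),
\qquad
\sup_{[-a,a]}|h|\le\frac{(q+1)^2}{2}\max_{j\le q}\big|\ell\big(\mathsf L_j(\cdot/a)\big)\big|.\tag{3}
$$

*Step 1: a positive density with the right moments.* On $[-R,R]$ we have $\varphi_\beta/\varphi\le e^{1/4}$, so $\lambda\ge0.7\varphi$. For $|x|>R$ and $j\le q$,
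$$
|\lambda(x)|\le1.2\,e^{-0.4x^2},\qquad |\mathsf L_j(x/\sqrt q)|\le(2|x|/\sqrt q)^q\le e^{0.1x^2}.
$$
Hence the functional $\ell(Q)=\int_{|x|>R}Q\lambda$ satisfies $|\ell(\mathsf L_j(\cdot/\sqrt q))|\le e^{-30q}$. By (3), it is represented on $[-\sqrt q,\sqrt q]$ by a polynomial $h_0$ with
$$
|h_0|\le(q+1)^2e^{-30q}\le0.2\,\varphi(\sqrt q).
$$
Therefore
$$
\rho=\lambda\,\mathbf 1_{[-R,R]}+h_0\,\mathbf 1_{[-\sqrt q,\sqrt q]}
$$
is a probability density whose moments agree with those of $\lambda$ through degree $q$. On $[-R,R]$ it satisfies $\rho\ge\varphi/2\ge\delta$, where $\delta=e^{-50q}/6$.

*Step 2: discretization with $J=q^2$.* The $q$-point Gauss quadrature of $\rho$ has positive weights and nodes in $[-R,R]$. It is exact through degree $2q-1\ge q$. Form it for both values of $\beta$, and let the $v_i$ be the $q^2$ products of one weight from each rule. After repeating nodes, both rules use these common weights.

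*Step 3: discretization with equal weights.* Alternatively, let $J=\lceil e^{54q}\rceil$. Let $\mathcal H$ be the compact convex set of polynomials $h$ of degree at most $q$ with $\int_{-R}^Rh=0$ and $\sup_{[-R,R]}|h|\le\delta/2$.

For $h\in\mathcal H$, the function $\rho+h\ge\delta/2$ is a density on $[-R,R]$. Its $i/J$ quantiles $y_i(h)$ depend continuously on $h$. Define
$$
\ell_h(Q)=\int_{-R}^RQ\,(\rho+h)-\frac1J\sum_{i=1}^JQ(y_i(h)).
$$
Each interval between consecutive quantiles has mass $1/J$. Thus $|\ell_h(Q)|$ is at most $1/J$ times the total variation of $Q$ on $[-R,R]$, and that variation is at most $2q\sup_{[-R,R]}|Q|$.

Let $F(h)$ represent $\ell_h$ on $[-R,R]$ as in (3). Then $\int_{-R}^RF(h)=\ell_h(1)=0$, and
$$
\sup_{[-R,R]}|F(h)|\le q(q+1)^2/J\le\delta/2 .
$$
So $F$ maps $\mathcal H$ continuously into itself. By Brouwer's theorem it has a fixed point $h$. At that point $\ell_h(Q)=\int_{-R}^RQh$, which gives $J^{-1}\sum_iQ(y_i(h))=\int Q\rho$.

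*Step 4: smoothing.* Let $\nu=\sum_iv_i\delta_{y_i}$ be either discretization, and let $H_j$ be the orthonormal Hermite polynomials. Mehler's formula gives
$$
\frac{N(\sqrt\eta\,y,1-\eta)(x)}{\varphi(x)}=\sum_{j\ge0}\eta^{j/2}H_j(y)H_j(x),
\qquad
\sum_{j\ge0}2^{-j}H_j(y)^2=\frac2{\sqrt3}\,e^{y^2/3}.
$$
For $j\ge1$ we have $\int H_j\lambda=-\beta^j/\sqrt{j!}$. Put
$$
D=\sum_iv_iN(\sqrt\eta\,y_i,1-\eta)-(2\varphi-\varphi_{\sqrt\eta\beta}).
$$
The Hermite coefficients of $D/\varphi$ are $\eta^{j/2}d_j$, where $d_j=\int H_j\,d\nu-\int H_j\lambda$. We have $d_j=0$ for $j\le q$, and
$$
\sum_j2^{-j}d_j^2\le\frac4{\sqrt3}\,e^{R^2/3}+2\le5e^{34q}.
$$
By Cauchy–Schwarz and $\eta\le e^{-74}$,
$$
\|D\|_1^2\le\sum_{j>q}\eta^jd_j^2\le5(2\eta)^qe^{34q}\le(e^{37}\eta)^q\le\eta^{q/2}.
$$
The two values of $\beta$ give the two claims, because $\sqrt\eta/(4R)=b$. The nodes satisfy $|\sqrt\eta\,y_i|\le\sqrt\eta R=400qb$. ∎

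#### A.1.2 Proof of Proposition 6

Let $T=\{j_1,\dots,j_h\}$ with $h\le s$, and write $T^{(i)}=\{j_1,\dots,j_i\}$. Put $R_i=2\gamma_{T^{(i-1)}}-\gamma_{T^{(i)}}$. Telescoping gives
$$
\sum_{i=1}^h2^{h-i}R_i=2^h\gamma-\gamma_T.\tag{4}
$$
The function $R_i$ is a product over coordinates. Its factor in coordinate $j_i$ is $2\varphi-\varphi_b$, and every other factor is a Gaussian density of unit variance.

Give a packet of type $j_i$ the centroids $b\mathbf 1_{T^{(i-1)}}+x_le_{j_i}$ for $l\in[J]$. By Lemma 5, this packet, normalized to mass one, is within $\eta^{q/4}$ of $R_i$ in $L^1$. Likewise, a packet of any type $j$ with centroids $x_l'e_j$ is within $\eta^{q/4}$ of $\gamma$.

For each $t\le m$, take $T=T_t$ and make the following assignments:

- place standard component $t$ at $b\mathbf 1_{A_t}$;
- place $J-1$ further standard components at $b\mathbf 1_{T_t}$;
- for each $i\le h$, use $2^{h-i}$ packets of type $j_i$ to approximate $R_i$.

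In total this uses $mJ\le WJ$ standard components and at most $m2^s\le W$ packets of each type. Place the unused standard components at $0$, and let the unused packets approximate $\gamma$. The claims about the centroids follow from this construction.

Now replace each packet by the function it approximates. The packets have total weight less than one, so this changes $P_\mu$ by at most $\eta^{q/4}$ in $L^1$. Each packet has weight $J/K$. By (4), the components assigned to $t$ contribute $1/K$ times
$$
\gamma_{A_t}+(J-1)\gamma_{T_t}+J\big(2^{|T_t|}\gamma-\gamma_{T_t}\big)
=\gamma_{A_t}-\gamma_{T_t}+J2^{|T_t|}\gamma .
$$
The resulting function is therefore $K^{-1}\sum_t(\gamma_{A_t}-\gamma_{T_t})$ plus a multiple of $\gamma$. It integrates to one, so that multiple is one. ∎

#### A.1.3 Proof of Theorem 1 and Remark 3

*Parameters.* Set
$$
q=\Big\lceil\frac{4s\log p}{\log(1/\eta)}\Big\rceil,\qquad b=\frac{\sqrt\eta}{40\sqrt q}.\tag{5}
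$$
Condition (1) gives $1/\eta\le\kappa\le p^c$. Hence
$$
s\le q\le s\log p,\qquad \eta^{q/4}\le p^{-s}.
$$
In general take $J=q^2$. If $s\le c\log(1/\eta)$, then $q\le4c\log p+1$, and we may take the equal-weight option in Lemma 5. In both cases $J\le p^{0.1}$.

Let $r=\lceil2\Delta^2/b^2\rceil$ and $W=(4r)^s$. Then
$$
3200q\le r\le3201s\kappa\le\kappa^3\le p^{0.1},
\qquad W\le\kappa^{4s}\le p^{4c}.
$$
Thus $K=(p+1)WJ\le p^{6/5}$, and $\mathcal T_W$ is an $\eta$-template.

*Construction.* Put $u(x)=e^{bx-b^2/2}-1$ and $u_T(x)=\prod_{j\in T}u(x_j)$. The functions $u_T$ are orthogonal in $L^2(\gamma)$, with $\|u_T\|^2=(e^{b^2}-1)^{|T|}\le1$. Expanding the products gives
$$
\gamma_S=\gamma\sum_{T\subset S}u_T,\qquad
\gamma\,u_T=\sum_{U\subset T}(-1)^{|T\setminus U|}\gamma_U.\tag{6}
$$
For each $S\subset[p]$ of size $r$, define
$$
g_S=\sum_{T\subset S,\ |T|>s}u_T,
\qquad\text{so that}\qquad
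\gamma g_S=(\gamma_S-\gamma_\emptyset)-\sum_{T\subset S,\ 1\le|T|\le s}\gamma\,u_T .
$$
By (6), each term $-\gamma u_T$ is a sum of $2^{|T|-1}$ differences $\gamma_U-\gamma_{U'}$ with $U,U'\subset T$. Hence $\gamma g_S$ is a sum of
$$
m=1+\sum_{j=1}^s\binom rj2^{j-1}\le(2r)^s
$$
differences. The first is $\gamma_S-\gamma_\emptyset$, and all the others involve only sets of size at most $s$.

Proposition 6 now gives centroids whose mixture $P_S$ satisfies
$$
\|P_S-\gamma(1+g_S/K)\|_1\le p^{-s}.\tag{7}
$$
Let $\mathcal M$ consist of these configurations, one for each $S$. Here $\mu_1=b\mathbf 1_S$. Every other centroid has at most $s$ nonzero coordinates and $\ell_1$ norm at most $401qb\le br/4$.

*Part 1.* For $l\ne1$,
$$
\|\mu_1-\mu_l\|^2\ge b^2(r-s)\ge b^2r/2\ge\Delta^2.
$$
All covariances are at most $\mathrm{Id}_p$, so both Mahalanobis distances are at least $\Delta$.

*Part 2.* For a set $S'$ of size $r$, let $E_{S'}=\{x:\langle x,\mathbf 1_{S'}\rangle\ge br\}$. Then $P_S(E_S)\ge1/(2K)$.

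Under any component other than the first, $\langle X,\mathbf 1_{S'}\rangle$ has mean at most $br/4$ and variance at most $r$. Such a component gives $E_{S'}$ probability at most $e^{-9b^2r/32}\le e^{-\Delta^2/2}\le n^{-4}$.

If $S'\ne S$, then under the first component this statistic has mean at most $br-b$ and variance $r$. Since $b/\sqrt r\ge1/r$,
$$
P_S(E_{S'})\le\frac1K\Big(\frac12-\frac1{3r}\Big)+n^{-4}<\frac1{2K}-\frac{p^{-1.3}}4 .
$$
Choose the $S'$ that maximizes the empirical frequency of $E_{S'}$. By Hoeffding's inequality and a union bound, it differs from $S$ with probability at most
$$
2p^r\exp(-np^{-2.6}/32)\le n^{-1/8}.
$$
Given $S$, assign $X_i$ to cluster 1 exactly when $\langle X_i,\mathbf 1_S\rangle\ge5br/8$. Each sample is misassigned with probability at most $e^{-9b^2r/128}\le e^{-9\Delta^2/64}\le n^{-9/8}$. A union bound proves part 2.

*Part 3.* Let $S,S'$ be independent uniform sets of size $r$, and let $N=|S\cap S'|$. For every fixed $S$ and every $j\le r$,
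$$
\mathbb E_{S'}\binom Nj=\binom rj^2\Big/\binom pj\le\Big(\frac{r^2}{p}\Big)^j\le p^{-0.8j}.\tag{8}
$$

First we show that a fixed query is unlikely to reveal anything. Orthogonality gives
$$
0\le\langle g_S,g_{S'}\rangle_\gamma\le\sum_{j>s}\binom Nj .
$$
The largest eigenvalue of a nonnegative matrix is at most its largest row sum. Apply this to the Gram matrix of the $g_S$ and use (8). For every $f$ with $|f|\le1$,
$$
\mathbb E_S\langle f,g_S\rangle_\gamma^2\le\max_S\mathbb E_{S'}\langle g_S,g_{S'}\rangle_\gamma\le p^{-3s/4}.
$$
Put $\tau=p^{-s/8}$, so that $p^{-s}\le\tau/2$. By (7) and Markov's inequality,
$$
\mathbb P_S\Big(\Big|\int f\,dP_S-\int f\,d\gamma\Big|>\tau\Big)\le4p^{-s/2}.\tag{9}
$$

Next we show that a fixed list entry finds cluster 1 with probability at most $p^{-2s}$. Call $S$ *good* for a set $E$ if $\gamma_S(E)\ge1/2$ and $\gamma(E)\le1/4$. Both kinds of entry reduce to this event.

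- Suppose a set $E$ finds the cluster. By (7), $|P_S(E)-\gamma(E)|\le m/K+p^{-s}\le1/8$. So $S$ is good for $E$.
- Suppose a point $x$ finds the cluster. Since $\|\mu_1\|\ge\Delta$, we have $\langle\mu_1,x/\|x\|\rangle\ge\|\mu_1\|-\Delta/2\ge\Delta/2$. As $\Delta\ge4$, the set $S$ is good for the half-space $\{y:\langle y,x/\|x\|\rangle\ge\Delta/2\}$.

Fix $E$, and suppose a fraction $\pi>0$ of the sets $S$ are good for it. Let $\bar\gamma$ be the average of $\gamma_S$ over those sets. Cauchy–Schwarz on $E$ and its complement gives $\int\bar\gamma^2/\gamma\ge4/3$. Also $\int\gamma_S\gamma_{S'}/\gamma=e^{b^2N}$, and (8) gives
$$
\mathbb E\,p^{N/2}=\sum_j(\sqrt p-1)^j\,\mathbb E\binom Nj\le2 .
$$
By Jensen's inequality, with exponent $2b^2/\log p\le1$,
$$
\frac43\le\mathbb E\big[e^{b^2N}\mid S,S'\text{ good}\big]\le\Big(\frac2{\pi^2}\Big)^{2b^2/\log p}.
$$
Since $b^{-2}\ge1600s$, this yields $\log(2/\pi^2)\ge200s\log p$. Hence $\pi\le p^{-2s}$.

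Finally, answer each query $f$ with $\int f\,d\gamma$ whenever that answer is valid, and with the true mean otherwise. Fix the algorithm's random seed and run it with the answers from $\gamma$. This produces queries and an output list that do not depend on $S$.

By (9), the actual run differs from this run with probability at most $4p^{s/8}p^{-s/2}$. The fixed list finds the cluster with probability at most $p^{s/8}p^{-2s}$. The sum is at most $p^{-s/4}$. Averaging over the seed proves part 3. ∎

*Proof of Remark 3.* Take $J=q^2$ and $Z=16WJ$. Then $Z\le K$ and $Z\le\kappa^{4s+5}$. In the proof of Proposition 6, the components assigned to the $m$ differences have total weight at most $WJ/K$. Multiply their weights by $K/Z$, and rescale all unused components by a common positive factor so that the total is one.

The covariances still do not depend on $S$. Inequality (7) now holds with $Z$ in place of $K$, and cluster 1 has weight $1/Z$. Since $m/Z\le1/32$, the proof above applies unchanged. ∎

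#### A.1.4 Proof of Corollary 2

For the lower bound, apply Theorem 1 with $\eta=1/\Delta$. Then $M\le1+2/\Delta$ and $\kappa\le\Delta^4$. We may take $s=\lfloor c\log p/(4\log\Delta)\rfloor$, which is at least one when $C\ge4/c$.

For the upper bound we use the list-decoding theorem of Diakonikolas et al. (2018, Theorem 1.3 and its detailed form). Let $t\ge1$ be an integer. Suppose we are given $(pt/\alpha)^{O(t)}$ points, of which at least an $\alpha$ fraction are independent draws from $N(\theta,\mathrm{Id}_p)$ and the rest are arbitrary. Their algorithm runs in time $(pt/\alpha)^{O(t)}$ and returns $O(1/\alpha)$ points. With high probability, one of these is within
$$
\alpha^{-1/(2t)}\big(t+\log(1/\alpha)\big)^{O(1)}
$$
of $\theta$.

Apply this to the points $\Sigma_1^{-1/2}X_i$ with $\alpha=1/(4K)$ and $t=\lceil\log(4K)/\log\Delta\rceil$. The error is at most $\sqrt\Delta\,(\log p)^{O(1)}$, which is below $\Delta/4$ when $C$ is large enough. ∎

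#### A.1.5 Proof of Theorem 4

Choose $q$, $b$ and $J$ as in Appendix A.1.3, and take $W=4^s$. Again $K\le p^{6/5}$. The template $\mathcal T_W$ is explicit: its weights are either equal or determined by two Gauss quadrature rules. Also $b^{-2}\le1600s\kappa\le\kappa^3$, so $(b/2)^s\ge\kappa^{-2s}\ge p^{-2c}$.

By (6), if $|S|=s$ then $\gamma u_S$ is a sum of $2^{s-1}$ differences $\gamma_U-\gamma_{U'}$ with $U,U'\subset S$. Proposition 6 shows that both $\gamma$ and $\gamma(1+u_S/K)$ are within $p^{-s}$ in $L^1$ of mixtures with template $\mathcal T_W$. All their centroids have norm at most $401qb\le11\sqrt\eta\log p$.

*Converting the samples.* Let $I=\{x:|x-b/2|\le1/(2b)\}$ and $\psi=u\mathbf 1_I$. Then $|\psi|\le1$. The reflection $x\mapsto b-x$ preserves $I$ and exchanges $\varphi$ with $\varphi_b$, so $\int\psi\varphi=0$. The Gaussian tail bound gives
$$
\|\psi-u\|_{L^1(\varphi)}\le4e^{-1/(9b^2)}\le\min\{b/4,\ \eta^q\}.
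$$
Moreover $\|u\|_{L^1(\varphi)}=\|\varphi_b-\varphi\|_1\in[3b/4,\,b]$. Hence $\|\psi\|_{L^1(\varphi)}\ge b/2$.

Given $z\in\{\pm1\}^p$, generate $X$ as follows. With probability $1-2/K$, draw $X\sim\gamma$. Otherwise draw its coordinates independently, using the density $\varphi(1+z_j\psi)$ for $X_j$. Rejection sampling does this with two Gaussian draws per coordinate on average.

If $z$ is uniform, then $X\sim\gamma$. If $z$ is a noisy parity sample, then $X$ has density
$$
F_S=\gamma\Big(1+\frac1K\prod_{j\in S}\psi(x_j)\Big).
$$
Replacing the factors $\psi$ by $u$ one at a time changes $F_S$ by at most $s\eta^q/K\le p^{-s}$ in $L^1$. In both cases, therefore, the law of $X$ is within $2p^{-s}$ of a mixture on which the assumed algorithm succeeds.

*Testing.* If $L>p^s/100$, exhaustive search already solves the parity problem in time $p^{O(1)}L$. So assume $L\le p^s/100$.

The algorithm reads at most $L$ samples. Feeding it the converted samples therefore changes its success probability by at most $0.01$. With probability at least $0.89$, its output $\hat f$ is within $3p^{-2}$ in $L^1$ of the law of $X$.

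Consider the functional
$$
\Psi(f)=\int(\gamma-f)_+=\mathbb E_\gamma(1-f/\gamma)_+ .
$$
It is 1-Lipschitz in $L^1$, and
$$
\Psi(\gamma)=0,\qquad \Psi(F_S)=\frac{\|\psi\|_{L^1(\varphi)}^s}{2K}\ge p^{-1.3}.
$$
Since $(1-\hat f/\gamma)_+\in[0,1]$, we can estimate $\Psi(\hat f)$ to within $p^{-2}$ with probability $0.99$ using $O(p^4)$ evaluations. Comparing the estimate with $p^{-1.5}$ distinguishes uniform from noisy parity samples with probability at least $0.88$.

*Recovering $S$.* For each $j\in[p]$, replace $z_j$ in every sample by an independent uniform sign. The law of $z$ becomes uniform if $j\in S$ and is unchanged if $j\notin S$. Repeat the test $O(\log p)$ times for each $j$, with fresh samples, and take a majority vote. This recovers $S$ with probability at least $0.9$ in total time $p^{O(1)}L$. ∎
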